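# THE EXACT $L_1$-RATE OF MINIMUM SLICED WASSERSTEIN DISTANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on the $d$-dimensional cube is estimated by minimizing its sliced Wasserstein distance from the sample, under a constraint or a penalty on its $m$-th derivatives. For the distance of order one, the worst-case $L_1$-risk over a Sobolev ball is shown to be exactly of order $n^{-\gamma}$, where
$$\gamma=\frac{m}{2m+d}\cdot\frac{2m+d+1}{2m+2d}.$$
Thus the minimum $L_1$-distance method, which is optimal on the line, loses a power of $n$ for every $d\ge2$ and every $m$. Exact rates are also found for all orders below two, for the max-sliced distance, for derivatives and for the Wasserstein loss. Not even an oracle choice of the smoothing parameter restores optimality. It is restored when the penalty is sliced as well, and the resulting bound covers regression with arbitrarily dependent errors.

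*Key words and phrases:* Minimum distance estimation, sliced Wasserstein distance, Radon transform, rates of convergence, lower bounds.

## 1. Introduction

Suppose that a smooth distribution is to be fitted to a cloud of points in $\mathbb R^d$, and that the fit is judged through one-dimensional projections only. This is common in image processing and in the training of generative models (Rabin et al. (2012), Deshpande et al. (2018, 2019)), because on a line two distributions can be compared by sorting. We ask how much statistical accuracy this convenience costs.

Let $T_1,\dots,T_n$ be independent with density $f$ on $Q=[0,1]^d$, $d\ge2$, and let $\mu_n$ be their empirical measure. Functions on $Q$ are extended by zero and identified with measures. Let $d\theta$ be the uniform probability on the unit sphere. For a signed measure $\nu$ write $\nu_\theta$ for its image under $x\mapsto\theta\cdot x$, and put
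$$A\nu(\theta,t)=\nu\{x:\theta\cdot x\le t\}.$$
If $W_p$ denotes the Wasserstein distance, the sliced and max-sliced distances are
$$SW_p(\mu,\nu)=\Big(\int W_p^p(\mu_\theta,\nu_\theta)\,d\theta\Big)^{1/p},\qquad MW_1(\mu,\nu)=\sup_\theta W_1(\mu_\theta,\nu_\theta).$$
In particular $SW_1(\mu,\nu)=\|A\mu-A\nu\|_1$.

Fix an integer $m\ge1$ and $q\in[1,2]$. The roughness of $g$ is $\rho(g)=\|\nabla^mg\|_{L_q(Q)}$, with the Euclidean norm on tensors. Let $\mathcal P$ be the set of probability densities on $Q$ of finite roughness. For one of the above distances $D$, the *constrained estimator* minimizes $D(\mu_n,g)$ over $\{g\in\mathcal P:\rho(g)\le M\}$. The *penalized estimator* minimizes over $\mathcal P$ the functional
$$J_n(g)=D(\mu_n,g)+\beta\rho(g).\tag{1.1}$$
The true density belongs to
$$\mathcal P(L)=\{f\in\mathcal P:\ \rho(f)\le L,\ B^{-1}\le f\le B\},$$
where $B\ge2$ is fixed. The optimal $L_1$-rate on this class is $n^{-m/(2m+d)}$, and kernel estimators attain it.

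For $d=1$, $D=SW_1$ and $q=1$, (1.1) is the criterion which Gajek and Kałuszka (1992) studied in the regression model, following Gajek (1989). They showed that its minimizer has the optimal $L_1$-rate, although the distance being minimized is much weaker than the loss.

In several dimensions, Nadjahi et al. (2019) proved consistency of minimum sliced Wasserstein estimators and a central limit theorem in parametric models. In nonparametric models the usual argument combines the bound $D(\mu_n,f)=O_P(n^{-1/2})$ with an inequality between a strong distance and $D$; see Gerber et al. (2023), who treat the halfspace and energy distances. Such inequalities are now well understood. On $Q$ one has $W_1\le C\,SW_1^{1/d}$ with the best exponent (Carlier et al. (2025)). One also has $W_1\le C\,MW_1^{2/(d+2)}$ (Bobkov and Götze (2024)), again with the best exponent (Niles-Weed and Shkrob (2026)). For other orders see Park and Slepčev (2023) and Zighem (2026). For $SW_1$ and smoothness $m$ the usual argument gives the rate $n^{-m/(2m+2d)}$. It does not tell whether the gap to the optimal rate belongs to the estimator or to the proof.

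We show that the true rate lies strictly between the two. Put $a=(d+1)/2$ and
$$b=1+\frac{d-1}{p}\quad\text{for }D=SW_p,\qquad b=1+\frac d2\quad\text{for }D=MW_1,$$
$$h_n=n^{-1/(2m+d)},\qquad \Delta_n=h_n^{m+a}=(h_n/n)^{1/2},\qquad H_n=\Delta_n^{1/(m+b)}.\tag{1.2}$$
Theorem 2.1 says that the estimator resolves the scale $H_n$ instead of the optimal scale $h_n$.

The reason is a competition for roughness. One unit of roughness spent on fitting the sampling noise lowers the distance by about $\Delta_n$. A plane wave of wavelength $H$ and unit roughness is seen only from directions within an angle $H$ of its own, so omitting it raises $SW_1$ by only $H^{m+d}$. When $H$ is much smaller than $H_n$, the minimizer gives up the wave in order to fit the noise. Unlike the suboptimality of minimum contrast estimators found by Birgé and Massart (1993), this does not require a class of large entropy: it occurs for every $m$.

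Theorem 2.2 shows that tuning does not remove the loss. Theorem 2.3 shows that a sliced penalty does. The upper bounds use a device of Gajek (1989) and Gajek and Kałuszka (1992), who compare the minimizer with a smoothed version of the data rather than with the truth.

To avoid questions of existence, we let the constrained and the penalized estimator $\hat f$ be any measurable choice whose criterion is within $1/n$ of the infimum.

## 2. The main results

In Theorems 2.1 and 2.2, $D$ is either $SW_p$ with $1\le p<2$ or $MW_1$, and in the latter case we put $p=1$. Thus $b>a$, and $H_n/h_n$ is a positive power of $n$. The losses are
$$\|e\|_{(i)}=\|\nabla^ie\|_{L_1(Q)}\quad(0\le i<m),\qquad \|g-f\|_{(-1)}=W_1(g,f).$$
Positive constants $c,C$ may depend on the fixed parameters, but not on $n$ or $f$.

**THEOREM 2.1.** *Let $L>0$. Let $\hat f$ be the constrained estimator with a fixed $M>L$, or the penalized estimator with $\beta=\kappa\Delta_n$ and a fixed $\kappa>0$. Then for $i=-1,0,\dots,m-1$ and all large $n$*
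$$\sup_{f\in\mathcal P(L)}E\|\hat f-f\|_{(i)}\le CH_n^{m-i}.\tag{2.1}$$
*The matching bound*
$$\sup_{f\in\mathcal P(L)}E\|\hat f-f\|_{(i)}\ge cH_n^{m-i}\tag{2.2}$$
*holds in each of the following cases:*

(a) *$q=2$, for both estimators;*

(b) *$1\le q\le2$ and $L\ge L_0(\kappa)$, for the penalized estimator.*

PROOF. Put $\xi=\mu_n-f$, $e=\hat f-f$ and $k_s=s^{-d}k(\cdot/s)$. We use the norm $N$, a linearization of $D$ defined in the Appendix.

*Step 1: the upper bound.* Apply Lemma A.2 with $h=C_0h_n$. For the constrained estimator take $C_0$ so large that the lemma gives $\rho(u_h)\le M-L$. On the event $\Omega$ of that lemma, $f+u_h$ is an admissible density bounded below by $1/(2B)$. The variable $X=1+N(\xi-u_h)/\Delta_n$ satisfies $EX^2\le C$. Comparing $\hat f$ with $f+u_h$ and using Lemma A.1(i), we get for both estimators
$$D(\mu_n,\hat f)\le C\Delta_nX,\qquad \rho(\hat f)\le CX\qquad\text{on }\Omega.\tag{2.3}$$
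We always have $\rho(\hat f)\le Cn$; for the penalized estimator compare with $g=1$. So the complement of $\Omega$ contributes at most $C/n$ to each risk, which is negligible.

Write $e=(\hat f-\mu_n)+\xi$. For $k\in C_c^\infty(\mathbb R^d)$ and $0<s\le1$, Lemma A.1(ii), (2.3) and the usual variance bound give
$$E\big[\|k_s*e\|_1;\Omega\big]\le C\big\{s^{-b}\Delta_n+(ns^d)^{-1/2}\big\}.\tag{2.4}$$
At $s=H_n$ the two terms in braces equal $H_n^m$ and $H_n^m(h_n/H_n)^{m+d/2}$.

Divide $Q$ into $2^d$ equal cubes $Q'$. For each of them choose $k$ with integral one, with vanishing moments of orders $1,\dots,m-1$, and with $Q'-\operatorname{supp}k\subset Q$. By Taylor's formula,
$$\|e-k_s*e\|_{L_1(Q')}\le Cs^m\rho(e).$$
Taking $s=H_n$ proves (2.1) for $i=0$. The case $i>0$ follows from the interpolation inequality
$$\|e\|_{(i)}\le C\{H_n^{-i}\|e\|_1+H_n^{m-i}\rho(e)\}.$$

For $i=-1$ let $\phi$ be 1-Lipschitz on $Q$ with $\phi(0)=0$, and extend it to a 1-Lipschitz function on $\mathbb R^d$ bounded by $\sqrt d$. Let $k$ be a smooth probability kernel with compact support. Then $\|\phi-k_s*\phi\|_\infty\le Cs$. Also $k-k_2=\sum_j\partial_jk^j$ for some $k^j\in C_c^\infty$, so that
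$$(k_s-k_{2s})*\phi=s\sum_jk^j_s*\partial_j\phi .$$
Telescoping over the scales $s=H_n,2H_n,4H_n,\ldots\le1$ and using (2.4), we obtain
$$E\big[\|e\|_{(-1)};\Omega\big]\le CH_n^{m+1}+C\sum_s\big\{s^{1-b}\Delta_n+n^{-1/2}s^{1-d/2}\big\}\le CH_n^{m+1}.$$
The logarithm which appears for $d=2$ is absorbed by the power of $h_n/H_n$. This proves (2.1).

*Step 2: two facts about the sample.* Let $K_0$ be a large constant and $\eta_0>0$ a small one. Let $K_0\le K\le n^{\eta_0}$ and $R=K^{4m+2d+1}$. No constant below depends on $K$. We claim that for every $f\in\mathcal P(L)$ with $f\ge1/2$, both of the following hold with probability at least $3/4$.

(I) There is $\tilde f\in\mathcal P$ with $\tilde f\ge1/4$, $\rho(\tilde f)\le R$ and $D(\mu_n,\tilde f)\le\Delta_n/(2K)$.

(II) Every $g\in\mathcal P$ with $D(\mu_n,g)<\Delta_n/K$ satisfies $\rho(g)>K$ and $\|g-f\|_1\ge Kh_n^m$.

For (I) take $\tilde f=f+u_h$ with $h=h_n/K^4$. By Lemmas A.1(i) and A.2 and Markov's inequality, with probability at least $7/8$ we have
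$$\tilde f\ge1/4,\qquad\rho(\tilde f)\le L+CK^{4m+2d},\qquad D(\mu_n,\tilde f)\le C\Delta_n/K^2.$$

For (II) use Lemma A.3 with $h=C_1h_n/K^2$. Then $h^{-a}\Delta_n/K\le C_1^{-1/2}(nh^d)^{-1/2}$. If $C_1$ is large, the lemma therefore gives $\|g-f\|_1\ge cK^dh_n^m$ and $\rho(g-f)\ge cK^{2m+d}$. The claim follows for large $K_0$.

*Step 3: the lower bound for $q=2$.* Call $\hat f\in\mathcal P$ a *fit* if
$$D(\mu_n,\hat f)\le D(\mu_n,g)+1/n\quad\text{for all }g\in\mathcal P\text{ with }\rho(g)\le\rho(\hat f).\tag{2.5}$$
Both estimators are fits, for all values of $M$ and $\beta$.

Put $\tau=R^{-3}$ and $H=\tau H_n$. Take $v$ from Lemma A.4 and let $f=1+Lv$. For large $n$ we have $f\in\mathcal P(L)$ and $f\ge1/2$. We show that, when (I) holds, every fit with $\hat D:=D(\mu_n,\hat f)\ge\Delta_n/K$ satisfies
$$\|\hat f-f\|_{(i)}\ge c\,\tau^{2m+3}H_n^{m-i}.\tag{2.6}$$

Since $D(\mu_n,\tilde f)+1/n<\hat D$, (2.5) implies $\rho(\hat f)<\rho(\tilde f)\le R$. Let $\langle\cdot,\cdot\rangle$ be the inner product in $L_2(Q)$, and suppose that
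$$\langle\nabla^m\hat f,\nabla^mv\rangle\ge L/2.\tag{2.7}$$
We remove part of $v$ from $\hat f$ and spend the released roughness on the noise. Define
$$g_0=(1-\tau)\hat f+\tau\tilde f,\qquad g=g_0-Lv/2 .$$
We have $g_0\ge\tau/4$ and $\|v\|_\infty\le CH_n^{1/2}$, so $g\in\mathcal P$ if $\eta_0$ is small. As $\rho(v)=1$, (2.7) gives $\rho(\hat f-Lv/2)^2\le\rho(\hat f)^2-L^2/4$. Hence
$$\rho(g)\le\rho(\hat f)-\frac{L^2}{8R}+2\tau R\le\rho(\hat f).$$

The function $D(\mu_n,\cdot)^p$ is convex and $D(\mu_n,\tilde f)\le\hat D/2$. Therefore
$$D(\mu_n,g_0)\le(1-\tau/2)^{1/p}\hat D\le(1-\tau/4)\hat D .$$
By Lemmas A.1(i) and A.4, and because $m+b\ge5/2$,
$$D(g,g_0)\le C\tau^{-1/2}H^{m+b}\le C\tau^2\Delta_n\le\tau\Delta_n/(8K).$$
Thus $D(\mu_n,g)\le\hat D-\tau\Delta_n/(8K)<\hat D-1/n$ if $\eta_0$ is small. This contradicts (2.5).

So (2.7) is false, and $|\langle\nabla^me,\nabla^mv\rangle|\ge L/2$. Moreover $\rho(e)\le2R$. The second part of Lemma A.4 with $\delta=\tau$ gives
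$$L/2\le C\tau R+C\tau^{-m-2}H^{i-m}\|e\|_{(i)}.$$
Since $\tau R=R^{-2}$ is small, (2.6) follows.

Now fix $K\ge K_0$, independent of $n$, such that $P\{\rho(\hat f)>K\}\le1/4$ for all $f\in\mathcal P(L)$. This is possible by (2.3). With probability at least $1/2$, (I) and (II) hold and $\rho(\hat f)\le K$. Then $\hat D\ge\Delta_n/K$ by (II), and (2.6) proves case (a).

*Step 4: the lower bound for general $q$.* In this step $\beta>0$ and $1\le L\le n^{\eta_0}$ are arbitrary, and the constants do not depend on them. Take $v$ from Lemma A.4 with $H=H_n/L$, and let $f=1+Lv\in\mathcal P(L)$.

Compare the penalized estimator with $g=1+u_h$, where $h=h_n$. We have $\mu_n-g=(\xi-u_h)+Lv$ and $LN(v)\le C\Delta_n$. By Lemmas A.1(i) and A.2, with probability at least $1/2$ we have $g\in\mathcal P$ and $J_n(g)\le C(\Delta_n+\beta)$. On this event
$$\|\nabla^m\hat f\|_1\le\rho(\hat f)\le C(1+\Delta_n/\beta).$$
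In Lemma A.4 fix $\delta$ so that $\|Z-\nabla^mv\|_2\le1/2$. Then
$$\langle\nabla^m(f-\hat f),Z\rangle\ge L/2-C(1+\Delta_n/\beta).$$
Consequently there is $C_2$ such that, with probability at least $1/2$,
$$\|\hat f-f\|_{(i)}\ge cL(H_n/L)^{m-i}\qquad\text{if }L\ge C_2(1+\Delta_n/\beta).\tag{2.8}$$
For $\beta=\kappa\Delta_n$ this is case (b). □

The choice $i=0$ gives the rates announced above.

**COROLLARY 2.1.** *In cases* (a) *and* (b), *the worst-case $L_1$-risk is of the exact order $n^{-\gamma}$, where*
$$\gamma=\frac m{2m+d}\cdot\frac{2m+d+1}{2m+2d}\quad\text{for }SW_1,\qquad \gamma=\frac m{2m+d}\cdot\frac{2m+d+1}{2m+d+2}\quad\text{for }MW_1 .$$

*Remark 2.1.* For $D=SW_1$ and $m=1$, the worst-case $W_1$-risk is of order $n^{-(d+3)/((d+1)(d+2))}$. This exponent is smaller than $1/d$. So the fitted density can be farther from the truth than the raw empirical measure is, by a power of $n$.

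*Remark 2.2.* The lemmas, and Step 1 for $i\ge0$, remain valid for $SW_2$. There $b=a$ and $H_n=h_n$. Hence the restriction $p<2$ in the next theorem cannot be relaxed to $p\le2$.

One might hope to avoid the loss by enlarging the ball or weakening the penalty as $n$ grows. This does not give the optimal rate either.

**THEOREM 2.2.** *There is $\eta>0$ such that the following hold for all large $n$.*

(i) *Let $q=2$ and $L>0$. There is $f\in\mathcal P(L)$ for which, with probability at least $3/4$, the constrained and the penalized estimators satisfy*
$$\|\hat f-f\|_1\ge n^{\eta-m/(2m+d)}$$
*simultaneously for all $M>0$ and all $\beta>0$.*

(ii) *Let $1\le q\le2$. For every non-random $\beta=\beta(n)>0$ the penalized estimator satisfies*
$$\sup_{L\ge1}\ L^{-1}\sup_{f\in\mathcal P(L)}E\|\hat f-f\|_1\ge n^{\eta-m/(2m+d)}.$$

PROOF. Take $K=n^{2\eta}$ in Steps 2 and 3 above. On the event of Step 2 every fit satisfies either the conclusion of (II) or (2.6). If $\eta$ is small, then $c\tau^{2m+3}H_n^m\ge Kh_n^m$. This proves (i).

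For (ii), suppose first that $\beta\le\Delta_n/(4KR)$, and take $f=1$ and $L=1$. By (I),
$$D(\mu_n,\hat f)\le J_n(\tilde f)+1/n<\Delta_n/K.$$
So (II) gives $\|\hat f-f\|_1\ge Kh_n^m$ with probability at least $3/4$. For larger $\beta$ use (2.8) with $L=C_2(1+4KR)$. If $\eta$ is small, then $L\le n^{\eta_0}$ and $c(H_n/L)^m\ge Kh_n^m$. □

The risk bound of Gajek and Kałuszka (1992) is affine in the roughness of the true function. By part (ii), no bound of that form with the optimal rate holds for (1.1) when $d\ge2$, whatever $\beta$ is.

We now keep the $L_1$-distance and change the penalty. We work in the multivariate version of their regression model,
$$Y_i=r(T_i)+\epsilon_i,\qquad i=1,\dots,n .$$
The $T_i$ are independent and uniform on $Q$. The errors are centred and independent of the design, with arbitrary covariances $\sigma_{ij}$. The function $r$ belongs to the Sobolev space $W^{m,2}(\mathbb R^d)$ and vanishes outside $Q$.

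Put $\nu_n=n^{-1}\sum_iY_i\delta_{T_i}$, and fix an integer $l\ge m+a$ and $h>0$. For each $\theta$ in a hemisphere, let $\hat R_\theta$ minimize
$$\|A\nu_n(\theta,\cdot)-R\|_1+h^l\|R^{(l)}\|_1\tag{2.9}$$
over functions $R$ on the line. Here $R^{(l)}$ may be a finite measure, so a minimizer exists by compactness; we choose it measurably. With $\mathcal F$ denoting the Fourier transform, define $\hat r$ by Radon inversion:
$$\mathcal F\hat r(z\theta)=\mathcal F\hat R_\theta'(z),\qquad z\in\mathbb R.$$
Integrated over $\theta$, (2.9) is the sliced $L_1$-distance plus a total variation penalty in the Radon domain. Penalties of this kind also describe weight decay in shallow neural networks (Ongie et al. (2020), Parhi and Nowak (2021)).

**THEOREM 2.3.** *For every $n$ and every $h>0$,*
$$E\|\hat r-r\|_2^2\le C\Big\{h^{2m}\|\nabla^mr\|_2^2+\frac1{nh^d}\Big(\|r\|_2^2+\frac1n\sum_i\sigma_{ii}\Big)+\frac1{n^2}\sum_{i,j}\sigma_{ij}\Big\},$$
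*where $C$ depends only on $d$, $m$ and $l$. In particular, for uncorrelated errors with bounded variances and $h=h_n$, the $L_1(Q)$-risk is $O(n^{-m/(2m+d)})$.*

PROOF. Let $k\in C_c^\infty(\mathbb R)$ be even with $\mathcal Fk(z)=1+O(|z|^l)$. Let $\tilde R_\theta$ be the convolution of $A\nu_n(\theta,\cdot)$ with $h^{-1}k(\cdot/h)$. The corresponding function $\tilde r$ is given by $\mathcal F\tilde r(\omega)=\mathcal Fk(h|\omega|)\mathcal F\nu_n(\omega)$. Put
$$U_\theta=\hat R_\theta-\tilde R_\theta,\qquad G_\theta=|A\nu_n(\theta,\cdot)-\tilde R_\theta|+h^l|\tilde R_\theta^{(l)}| .$$
Since $a\le l-1$, we have $|z|^{2a}\le h^{-2a}(1+|hz|^{2l-2})$. Plancherel's formula in polar coordinates and Lemma A.5 give
$$\|\hat r-\tilde r\|_2^2=C\iint|z|^{2a}|\mathcal FU_\theta(z)|^2dz\,d\theta\le Ch^{-2a}\int\|G_\theta\|_2^2\,d\theta .$$
Next,
$$\|G_\theta\|_2^2\le C\int\min(1,|hz|^{2l})\,z^{-2}|\mathcal F\nu_n(z\theta)|^2dz.$$
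As $l-a\ge m$, it follows that
$$\|\hat r-\tilde r\|_2^2\le C\int\min(|h\omega|^{2m},|h\omega|^{-d-1})|\mathcal F\nu_n(\omega)|^2d\omega .$$
Writing $\nu_n=r+(\nu_n-r)$ here and in the formula for $\tilde r$, we obtain
$$\|\hat r-r\|_2^2\le Ch^{2m}\|\nabla^mr\|_2^2+C\int\min(1,|h\omega|^{-d-1})|\mathcal F(\nu_n-r)(\omega)|^2d\omega.\tag{2.10}$$
Given the errors, $\nu_n$ is a sum of independent terms with mean $r+\bar\epsilon\mathbf 1_Q$, where $\bar\epsilon$ is the average error. Hence
$$E|\mathcal F(\nu_n-r)(\omega)|^2\le n^{-2}\sum_i(\|r\|_2^2+\sigma_{ii})+|\mathcal F\mathbf 1_Q(\omega)|^2E\bar\epsilon^2 .$$
Inserting this in (2.10) completes the proof. □

*Remark 2.3.* Inequality (2.10) also applies to density estimation, with $\nu_n=\mu_n-\mathbf 1_Q$ and $r=f-\mathbf 1_Q\in W^{m,2}(\mathbb R^d)$. Then $E|\mathcal F(\nu_n-r)|^2\le1/n$. Projecting $\mathbf 1_Q+\hat r$ in $L_2$ onto the densities on $Q$ does not increase the error. So the sliced penalty attains the optimal rate on the very densities used in our lower bounds.

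*Remark 2.4.* We have not determined the best exponent which (1.1) can reach under optimal tuning. For $q=2$, Theorems 2.1 and 2.2 show that it is at least $m(m+a)/((m+b)(2m+d))$ and strictly less than $m/(2m+d)$.

## Appendix

Here $1\le p\le2$, and the constants do not depend on $L$, $M$ or $\beta$. Let $\lambda_\theta$ be the density of $(\mathbf 1_Q)_\theta$. For a signed measure $\nu$ on $Q$ of total mass zero, put
$$N(\nu)=\Big(\iint_{\lambda_\theta(t)>0}|A\nu|^p\lambda_\theta^{1-p}\,dt\,d\theta\Big)^{1/p}\quad\text{if }D=SW_p,$$
and $N(\nu)=\sup_\theta\|A\nu(\theta,\cdot)\|_1$ if $D=MW_1$.

We use the standard decomposition of a test function into ridge functions. For $\phi\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives
$$\phi(x)=\int\Phi(\theta,\theta\cdot x)\,d\theta,\qquad \Phi(\theta,t)=c_d\int_{\mathbb R}|z|^{d-1}\mathcal F\phi(z\theta)e^{\mathrm izt}dz .$$
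Put $\Gamma\phi=-\partial_t\Phi$. Integration by parts and Plancherel's formula show that, for $\nu$ as above,
$$\int\phi\,d\nu=\iint\Gamma\phi\cdot A\nu\,dt\,d\theta,\qquad \|\partial_t^j\Gamma\phi\|_2^2=C\int|\omega|^{2a+2j}|\mathcal F\phi|^2d\omega .\tag{A.1}$$
Moreover,
$$\Gamma\Big[\phi\Big(\frac{\cdot-y}{s}\Big)\Big](\theta,t)=\frac1s\,\Gamma\phi\Big(\theta,\frac{t-\theta\cdot y}s\Big),\qquad|\Gamma\phi(\theta,t)|\le\frac{C_\phi}{1+t^2}.\tag{A.2}$$
The last bound holds because $z|z|^{d-1}\mathcal F\phi(z\theta)$ has two integrable derivatives in $z$. For the same reason it holds for every partial derivative of $\Gamma\phi$, uniformly in $1/2\le|\theta|\le2$.

**LEMMA A.1.** *Let $\mu$ be a probability measure on $Q$ and let $g\in\mathcal P$.*

(i) *If $g\ge\tau>0$ on $Q$, then $D(\mu,g)\le2\tau^{-1/2}N(\mu-g)$.*

(ii) *For $k\in C_c^\infty(\mathbb R^d)$ and $0<s\le1$,*
$$\|k_s*(\mu-g)\|_1\le C_k(1+\rho(g))s^{-b}D(\mu,g).$$

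PROOF. Let $F$ and $G$ be the distribution functions of $\mu_\theta$ and $g_\theta$.

(i) We have
$$W_p^p(\mu_\theta,g_\theta)\le p^p\int|F-G|^pg_\theta^{1-p}dt;$$
see Bobkov and Ledoux (2019). This is the Benamou–Brenier bound along the segment $(1-u)g_\theta+u\mu_\theta$, which dominates $(1-u)g_\theta$. It remains to use $g_\theta\ge\tau\lambda_\theta$ and $\tau\le1$.

(ii) The extension of $g$ by zero has total variation at most $\Lambda=C(1+\rho(g))$. So $g_\theta\le\Lambda$ for all $\theta$. Write $|F(t)-G(t)|^p$ as the integral of $p|u-G(t)|^{p-1}$ over $u$ between $G(t)$ and $F(t)$. For such $u$, the point $t$ lies between $F^{-1}(u)$ and $G^{-1}(u)$, and $|u-G(t)|\le\Lambda|G^{-1}(u)-t|$. Integrating first in $t$ gives
$$\|F-G\|_p^p\le\Lambda^{p-1}W_p^p(\mu_\theta,g_\theta).\tag{A.3}$$

Let $\nu=\mu-g$ and $u=\operatorname{sign}(k_s*\nu)$, which is supported in a fixed ball. Then $\|k_s*\nu\|_1=\int\phi\,d\nu$ with $\phi(x)=\int k_s(y-x)u(y)dy$. By (A.2) and (A.1),
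$$\|\Gamma\phi\|_\infty\le Cs^{-d},\qquad\|\partial_t^j\Gamma\phi\|_2\le Cs^{-a-j}\quad(j=0,1).$$
Hence $\|\Gamma\phi\|_{p'}\le Cs^{-1-(d-1)/p}$, where $1/p+1/p'=1$. For $SW_p$ the assertion follows from (A.1), Hölder's inequality and (A.3). For $MW_1$ use instead
$$\int\sup_t|\Gamma\phi|\,d\theta\le C\big(\|\Gamma\phi\|_2\|\partial_t\Gamma\phi\|_2\big)^{1/2}\le Cs^{-1-d/2}.\qquad□$$

In the next two lemmas $B^{-1}\le f\le B$, $\xi=\mu_n-f$, $n$ is large and $n^{-1/(d+1)}\le h\le h_n^{1/2}$. We round $h$ up to the reciprocal of an integer and divide $Q$ into cubes $I=x_I+hQ$.

**LEMMA A.2.** *Let $\psi$ be a smooth probability density with compact support in $(0,1)^d$. Put $\psi_I=h^{-d}\psi((\cdot-x_I)/h)$ and $u_h=\sum_I\xi(I)\psi_I$. Then $\int u_h=0$ and*
$$EN(\xi-u_h)^2\le Ch/n .$$
*Moreover, on an event $\Omega$ of probability at least $1-n^{-2}$,*
$$\|u_h\|_\infty\le1/(2B),\qquad\rho(u_h)\le C(h_n/h)^{m+d/2}.$$

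PROOF. With $X_I=(n/h^d)^{1/2}\xi(I)$ we have
$$\|u_h\|_\infty\le C(nh^d)^{-1/2}\max_I|X_I|,\qquad\rho(u_h)^2\le C(h_n/h)^{2m+d}\,h^d\sum_IX_I^2 .$$
Replace the cell counts by independent Poisson variables with the same means. The $X_I$ then become independent, with variances at most $B$ and bounded moments of every order. Both $nh^d$ and $h^{-d}$ exceed a positive power of $n$. By the inequalities of Markov and Rosenthal, the bounds $\|u_h\|_\infty\le1/(2B)$ and $h^d\sum X_I^2\le2B$ fail with probability $O(n^{-3})$. Conditioning on the total count being $n$ multiplies this by at most $C\sqrt n$. This gives $\Omega$.

Let $S=\{x:\theta\cdot x\le t\}$. Then $A(\xi-u_h)(\theta,t)=\int\chi\,d\xi$, where $\chi=\mathbf 1_S-\int_S\psi_I$ on $I$. By the relative isoperimetric inequality in a cube,
$$\int_I\chi^2\le C\min(|I\cap S|,|I\setminus S|)\le Ch\operatorname{area}(I\cap\partial S).$$
Summing over $I$ gives
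$$E|A(\xi-u_h)(\theta,t)|^2\le Ch\lambda_\theta(t)/n.\tag{A.4}$$
This proves the bound for $SW_2$. The case $p<2$ follows by Jensen's inequality for the probability measure $\lambda_\theta\,dt\,d\theta$.

For $MW_1$ put $V_\theta=\|A(\xi-u_h)(\theta,\cdot)\|_1$. By (A.4), $EV_\theta\le C(h/n)^{1/2}$. Changing one observation changes $V_\theta$ by at most $Ch/n$. So $V_\theta-EV_\theta$ is subgaussian with variance factor $Ch^2/n$. Finally, $V_\theta$ is $C$-Lipschitz in $\theta$, because $\xi-u_h$ has total variation at most 4. A net of mesh $1/n$ on the sphere gives
$$E\sup_\theta V_\theta^2\le C(h+h^2\log n)/n\le Ch/n.\qquad□$$

The next lemma is a converse: a density which is very close to the sample must contain the sampling noise. The volume argument in its proof is borrowed from discrepancy theory; compare Giannopoulos (1997).

**LEMMA A.3.** *With probability at least $1-Ch^d$, every $g\in\mathcal P$ satisfies*
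$$h^{-a}D(\mu_n,g)+\min\{\|g-f\|_1,\ h^m\rho(g-f)\}\ge c(nh^d)^{-1/2}.$$

PROOF. Fix a non-zero $\phi\in C_c^\infty((0,1)^d)$ orthogonal to the polynomials of degree less than $m$. Let $J=h^{-d}$ and $\phi_I=\phi((\cdot-x_I)/h)$, and put $\phi_y=\sum_Iy_I\phi_I$ for $y\in\mathbb R^J$. Consider the symmetric convex set
$$\mathcal K=\Big\{y\in[-1,1]^J:\ h^a|\Gamma\phi_y(\theta,t)|\le C_3\ \text{ for }|\theta|=1,\ |t|\le\sqrt d\Big\}.$$

We first show that $\mathcal K$ is large. Let $y$ be standard Gaussian. A slab of width $h$ contains $O(h^{1-d})$ of the points $x_I$. So by (A.2), each derivative of order $j\ge0$ of $h^a\Gamma\phi_y$ has variance at most $C_jh^{-2j}$. Cover the set $\{|\theta|=1,|t|\le\sqrt d\}$ by $CJ$ balls of radius $h$. By the Sobolev and Markov inequalities, for large $C_3$ the bound $h^a|\Gamma\phi_y|\le C_3$ holds throughout any given ball with probability at least $1/2$. Also $P\{|y_I|\le1\}\ge1/2$.

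The Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures (Royen (2014)). Hence the Gaussian measure of $\mathcal K$, and therefore its volume, is at least $e^{-CJ}$. Put $\|x\|_*=\sup_{y\in\mathcal K}x\cdot y$. Urysohn's inequality between volume and mean width gives $E\|G\|_*\ge cJ$ for a standard Gaussian vector $G$.

Let $\zeta$ be a vector of independent random signs. By the contraction principle, for every $u>0$,
$$E\|G\|_*\le uE\|\zeta\|_*+JE\big[|G_1|;|G_1|>u\big].$$
A large fixed $u$ gives $E\|\zeta\|_*\ge cJ$.

Now let $V=\sup_{y\in\mathcal K}\int\phi_y\,d\xi$ and $S_I=n^{-1}\sum_j\zeta'_j\phi_I(T_j)$, with new independent signs $\zeta_j'$. By the symmetrization inequality (Ledoux and Talagrand (1991), Lemma 6.3),
$$2EV\ge E\|(S_I)\|_*-Cn^{-1/2}.$$
The $\phi_I$ have disjoint supports, so the law of $(S_I)$ is invariant under changes of sign of the coordinates. Jensen's inequality and the contraction principle give
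$$E\|(S_I)\|_*\ge\min_IE|S_I|\cdot E\|\zeta\|_*.$$
Since $nh^d\ge1$, comparison of the second and fourth moments shows that $E|S_I|\ge c(h^d/n)^{1/2}$. Thus $EV\ge c(nh^d)^{-1/2}$. By bounded differences $\operatorname{Var}V\le C/n$. So $V\ge c(nh^d)^{-1/2}$ with probability at least $1-Ch^d$.

Finally write $\xi=(\mu_n-g)+(g-f)$. By (A.1), and by Poincaré's inequality on each $I$,
$$V\le C_3h^{-a}SW_1(\mu_n,g)+C\min\{\|g-f\|_1,\ h^m\rho(g-f)\}.$$
Since $SW_1\le D$, the assertion follows. □

We now construct perturbations which $D$ hardly sees. They are smooth relatives of the extremal examples of Carlier et al. (2025) and of Niles-Weed and Shkrob (2026). The latter also superpose thin discs over a separated set of directions.

**LEMMA A.4.** *For every small $H>0$ there is a smooth $v$, supported in $[1/8,7/8]^d$, such that*
$$\int v=0,\qquad\|\nabla^mv\|_2=1,\qquad\|v\|_\infty\le CH^{1/2},\qquad N(v)\le CH^{m+b}.$$
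*Moreover, for every $\delta\in(0,1)$ there is a tensor field $Z$ with $\|Z\|_\infty\le1/\delta$ and $\|Z-\nabla^mv\|_2\le C\delta$ such that*
$$|\langle\nabla^me,Z\rangle|\le C\delta^{-m-2}H^{i-m}\|e\|_{(i)},\qquad -1\le i<m,$$
*for every difference $e$ of two elements of $\mathcal P$.*

PROOF. We first find $v$ with the stated support, with integral zero, and with
$$\|\nabla^mv\|_2\ge c,\qquad\|\nabla^jv\|_{2d}\le CH^{m-j}\quad(0\le j\le m+1),\qquad N(v)\le CH^{m+b}.\tag{A.5}$$

For $SW_p$ take
$$v=H^{m+1}\partial_1[\chi(x)\sin(x_1/H)],$$
where $\chi\ne0$ is smooth and supported in $[1/8,7/8]^d$. The first two bounds in (A.5) are clear. The value $Av(\theta,t)$ is $H^{m+1}\theta_1$ times the integral of $\chi\sin(x_1/H)$ over the hyperplane $\theta\cdot x=t$. If $\alpha$ is the angle between $\theta$ and the first axis, the sine oscillates on this hyperplane with frequency $H^{-1}\sin\alpha$. Hence
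$$|Av(\theta,t)|\le CH^{m+1}(1+H^{-1}\sin\alpha)^{-d}.$$
Since $\lambda_\theta\ge c$ on the support of $Av$, we get $N(v)^p\le CH^{p(m+1)+d-1}$, as required.

For $MW_1$ let $\omega$ run over a maximal $H$-separated subset of the sphere. Its size is of order $H^{1-d}$. Let $\zeta_\omega$ be random signs, and let $x_\omega$ be uniform in the ball of radius $1/8$ about the centre of $Q$, all independent. Take a non-zero $\psi\in C_c^\infty(-1,1)$ and a non-zero even $\chi\in C_c^\infty(-1/8,1/8)$. With $\Pi_\omega$ the projection onto $\omega^\perp$, put
$$v_\omega(x)=\psi^{(d+1)}\Big(\frac{\omega\cdot(x-x_\omega)}H\Big)\chi\big(|\Pi_\omega(x-x_\omega)|\big),\qquad v=H^{m-1+d/2}\sum_\omega\zeta_\omega v_\omega .$$

Let $\alpha$ be the angle between $\theta$ and $\omega$. The projection of $v_\omega$ on $\theta$ is $(H\cos\alpha)^{d+1}$ times the $(d+1)$-st derivative of a convolution of two rescaled smooth bumps. One has mass $O(H)$ and width $H|\cos\alpha|$. The other has mass $O(1)$ and width $\sin\alpha$. Putting the derivatives on the wider bump, we get
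$$\|Av_\omega(\theta,\cdot)\|_1\le CH^2(1+H^{-1}\sin\alpha)^{-d}.$$
At most $C2^{j(d-1)}$ of the directions $\omega$ have $\sin\alpha\le2^jH$. So the sum over $\omega$ is at most $CH^2$, and $N(v)\le CH^{m+1+d/2}$ for every realization.

A given point lies in the support of $v_\omega$ with probability $O(H)$. Since $H^{2-d}\ge1$, Rosenthal's inequality gives $E\|\nabla^jv\|_{2d}^{2d}\le CH^{2d(m-j)}$. Also $E\|\nabla^mv\|_2^2\ge c$, by orthogonality of the signs. The Paley–Zygmund and Markov inequalities now provide a realization satisfying (A.5).

In both cases normalize $v$ so that $\|\nabla^mv\|_2=1$. Morrey's inequality on cubes of side $H$ gives
$$\|v\|_\infty\le CH^{-1/2}\big(\|v\|_{2d}+H\|\nabla v\|_{2d}\big)\le CH^{m-1/2}\le CH^{1/2}.$$
Let $V=\nabla^mv$, and let $Z$ be the mollification of $V\mathbf 1\{|V|\le1/\delta\}$ at scale $\delta H$. Then $\|Z\|_\infty\le1/\delta$ and
$$\|Z-V\|_2\le\delta\|V\|_4^2+C\delta H\|\nabla V\|_2\le C\delta,\qquad\|\nabla^jZ\|_\infty\le C\delta^{-1-j}H^{-j}.$$
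The field $Z$ is supported inside $Q$. For $i\ge0$ the last assertion follows by $m-i$ integrations by parts. For $i=-1$ integrate by parts $m$ times and use the Kantorovich–Rubinstein duality. □

The last lemma shows that the one-dimensional $L_1$ smoother acts locally, and is therefore stable in every $L_s$. Kislyakov and Kruglyak (2013) construct near-minimizers with stability properties of this kind. Here we need the property for the exact minimizer.

**LEMMA A.5.** *Let $\hat R$ minimize $\|F-R\|_1+h^l\|R^{(l)}\|_1$ on the line. Let $\tilde R$ be a smooth function for which $G=|F-\tilde R|+h^l|\tilde R^{(l)}|$ is integrable. Then*
$$\|(\hat R-\tilde R)^{(j)}\|_s\le C_lh^{-j}\|G\|_s,\qquad0\le j<l,\quad1\le s\le\infty .$$

PROOF. By scaling we may take $h=1$. Put $U=\hat R-\tilde R$. On each unit interval $I$,
$$\operatorname*{ess\,sup}_I|U^{(j)}|\le C\int_I(|U|+|U^{(l)}|),\qquad j<l.\tag{A.6}$$
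Fix $t_0$ and $\Lambda\ge1$, and let $w(t)=1/\cosh((t-t_0)/\Lambda)$. Then $0<w\le1$ and $|w^{(j)}|\le Cw/\Lambda$ for $1\le j\le l$. On a unit interval $w$ varies by a bounded factor.

Compare $\hat R$ with $(1-w)\hat R+w\tilde R$. Minimality and Leibniz's rule give
$$\int w\big(|F-\hat R|+|\hat R^{(l)}|\big)\le\int wG+\frac C\Lambda\sum_{j<l}\int w|U^{(j)}| .$$
By (A.6), the finite quantity $X=\int w(|U|+|U^{(l)}|)$ therefore satisfies $X\le2\int wG+CX/\Lambda$. For a large fixed $\Lambda$ we get $X\le4\int wG$. Using (A.6) again, for almost every $t_0$,
$$|U^{(j)}(t_0)|\le C\int\frac{G(t)}{\cosh((t-t_0)/\Lambda)}\,dt .$$
Young's inequality completes the proof. □
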